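# NO ITERATION WITH PRESCRIBED COEFFICIENTS IS BOTH STRONGLY CONVERGENT FOR NONEXPANSIVE MAPPINGS AND LINEARLY CONVERGENT UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasnosel'skiĭ–Mann iteration converges linearly under an error bound, but in general only weakly. Its Halpern and Tikhonov modifications converge strongly, but lose the linear rate. We prove that, in an infinite-dimensional Hilbert space, no iteration with prescribed real coefficients converges strongly for every nonexpansive mapping with a fixed point and linearly for every nonexpansive mapping with an error bound. Both properties refer to the sequence of all points at which the mapping is evaluated. No sign, growth, memory or stability condition is imposed on the coefficients. We also show that one Tikhonov parameter, computed from the observed residuals, suffices to obtain both properties.

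*2020 Mathematics Subject Classification:* 47H09, 47J25, 47J26.

*Key words and phrases:* Nonexpansive mapping, variational inequality, strong convergence, error bound, linear convergence.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. Let $S:C\to C$ be *nonexpansive* and let $A:C\to H$ be *$\alpha$-inverse-strongly monotone*, that is,
$$\|Sx-Sy\|\le\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in C).$$
Write $F(S)$ for the fixed point set of $S$, and $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,v-x\rangle\ge0$ for all $v\in C$.

Takahashi and Toyoda [16] gave a Mann-type iteration that converges weakly to a point of $F(S)\cap VI(C,A)$, if there is one. Yao, Liou and Chen [18] asked how to make it strongly convergent. Their answer was
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C[(1-\alpha_n)(x_n-\lambda_nAx_n)],\tag{1.1}$$
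where, among other conditions, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Taking $\alpha_n=0$ gives back the iteration of [16]. Halpern's iteration [10] and the Tikhonov–Mann iteration [4] rest on the same device.

This device has a price. Say that a nonexpansive $S:H\to H$ has an *error bound* with constant $\kappa\in(0,1]$ if $F(S)\ne\emptyset$ and
$$\|x-Sx\|\ge\kappa\,d(x,F(S))\qquad(x\in H).$$
Then $x_{n+1}=\frac12(x_n+Sx_n)$ converges *linearly* to a fixed point $x^*$, meaning that $\|x_n-x^*\|\le Lq^n$ for some $L$ and some $q<1$ (see [2]). In contrast, take $C=H=\mathbb R$, $A=0$, $S=P_{[1,\infty)}$ and $x_0=0$ in (1.1). At step $n$ the mapping $S$ is evaluated at distance at least $\alpha_n$ from $F(S)$, and these distances are not even summable.

**Question 1.1.** Is there an iteration with prescribed coefficients that always converges strongly, and converges linearly under an error bound?

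By a *scheme* we mean an arbitrary real array $(a_{nk})_{0\le k<n}$. Its *orbit* for $S:H\to H$ is
$$x_0=0,\qquad x_n=\sum_{k<n}a_{nk}Sx_k\quad(n\ge1).\tag{1.2}$$
We consider three properties of a scheme.

* **(P0)** For every nonexpansive $S$ with a fixed point, the orbit is bounded.
* **(P1)** For every nonexpansive $S$ with a fixed point, the orbit converges strongly.
* **(P2)** For every nonexpansive $S$ with an error bound, the orbit converges linearly to a fixed point. The constants $L,q$ may depend on $S$ in any way.

**Remark 1.2.** Suppose that each point of an algorithm is a prescribed linear combination of earlier points, their images under $S$, and an anchor. Put the initial point and the anchor at $0$, and list in order all points at which $S$ is evaluated. Substitution gives (1.2). Thus (1.2) covers Mann's matrix process [14], the Ishikawa and Halpern iterations, and inertial and multistep methods with prescribed parameters. It also allows unbounded memory and arbitrarily large coefficients of either sign.

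Our first purpose is to answer Question 1.1 negatively: in infinite dimension, (P1) and (P2) are incompatible. More precisely, (P0) and (P2) force the existence of an orbit with no strong cluster point, and no prescribed regular averaging of the orbits restores strong convergence (Theorem 3.1).

The earlier counterexamples to strong convergence that we know concern particular methods. They include the Krasnosel'skiĭ iteration [8], the proximal point algorithm [9] and alternating projections [12], and more recently Cesàro means [3], the Douglas–Rachford algorithm [5] and FISTA [7]. Several of these examples have additional structure, such as projections or gradients, which ours does not claim. Our difficulty is that the method is unknown, and a small perturbation of $S$ may change its orbit completely. We overcome this by using the Schauder–Tychonoff theorem to construct mappings that are locally constant, in one variable, along their own orbits.

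Our second purpose is to show that the obstruction disappears when a single parameter may depend on the data (Theorem 3.6). The two-case argument used there follows an idea in the adaptive Halpern method of He, Xu, Dong and Mei [11]. Adaptive coefficients are therefore strictly more powerful here. For the worst-case residual, by contrast, prescribed coefficients are already optimal [15].

Our third purpose is to apply both results to $F(S)\cap VI(C,A)$ (Corollaries 3.8 and 3.9).

## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$ and
$$\omega_k=(k+1)^{-4}.$$
A real matrix $(\gamma_{nk})$ is *regular* if $\sup_n\sum_k|\gamma_{nk}|<\infty$, $\sum_k\gamma_{nk}\to1$, and $\gamma_{nk}\to0$ for each $k$. We use the following known results.

**Lemma 2.1** (Kirszbraun–Valentine; see [13]). *A nonexpansive mapping from a subset of a Hilbert space $E$ into $E$ extends to a nonexpansive mapping of $E$.*

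**Lemma 2.2** (Schauder–Tychonoff; see [6]). *A continuous self-mapping of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.*

**Lemma 2.3** ([17]). *Let $0\le u_{n+1}\le(1-\beta_n)u_n+\beta_nv_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\limsup v_n\le0$. Then $u_n\to0$.*

Three operations on nonexpansive mappings are compatible with (1.2).

(i) *Embedding.* Let $E$ be a closed subspace of $H$ and $S:E\to E$. Then $SP_E$ has the same fixed points and orbit as $S$, and inherits its error bound. Hence, if $H$ is infinite-dimensional, (P0) and (P2) pass to every separable Hilbert space, and a counterexample in such a space gives one in $H$.

(ii) *Scaling.* For $r>0$, replacing $S$ by $rS(\cdot/r)$ multiplies the orbit and the fixed points by $r$ and preserves the error bound.

(iii) *Orthogonal sums.* Let $S_m:E_m\to E_m$ have fixed points $z_m$ with $\sum\|z_m\|^2<\infty$. Then $\bigoplus S_m$ is a nonexpansive mapping of $\bigoplus E_m$. Its orbit and its fixed points are obtained coordinatewise. If all $S_m$ have an error bound with constant $\kappa$, so does the sum.

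**Lemma 2.4.** *Let $H$ be infinite-dimensional and let a scheme satisfy* (P0) *and* (P2). *The following estimates hold for nonexpansive mappings on separable Hilbert spaces.*

(1) *There is $K\ge1$ such that $\|x_n\|\le K\,d(0,F(S))$ for all $n$ whenever $F(S)\neq\emptyset$.*

(2) *For each $\kappa$ there are $L$ and $q\in(0,1)$ such that*
$$\|x_n-\lim_k x_k\|\le Lq^n\,d(0,F(S))$$
*for all $n$ whenever $S$ has an error bound with constant $\kappa$.*

*Proof.* If $0\in F(S)$, the orbit is zero. Suppose that (2) fails. By scaling, for each $m\geq1$ there are an index $n_m$ and a mapping $S_m$, with error bound $\kappa$ and $d(0,F(S_m))=2^{-m}$, whose orbit satisfies
$$\|x^m_{n_m}-\lim_kx^m_k\|>m\Big(\frac m{m+1}\Big)^{n_m}.$$
Then $\bigoplus S_m$ has an error bound, but its orbit does not converge linearly. This contradicts (P2). If (1) fails, choose instead $S_m$ with $d(0,F(S_m))=2^{-m}$ and $\sup_n\|x_n^m\|>m$. Their sum contradicts (P0). ∎

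## 3. MAIN RESULTS

Until the end of the proof of Theorem 3.1, we assume that:

(a) $H$ is an infinite-dimensional real Hilbert space;

(b) $(a_{nk})$ is a scheme satisfying (P0) and (P2);

(c) $K$ is the constant of Lemma 2.4, and $R=2K+1$.

**Theorem 3.1.** *Assume* (a) *and* (b), *and let $(\gamma_{nk})$ be a regular matrix. There is a nonexpansive $S:H\to H$ with $F(S)\ne\emptyset$ such that the orbit $\{x_n\}$ has no strongly convergent subsequence and the means $\sum_k\gamma_{nk}x_k$ do not converge strongly.*

We shall lead the orbit along a polygon, one side at a time. The resulting data will not quite be nonexpansive, and we make up the deficit in additional orthogonal coordinates. The next definition records what such coordinates can supply.

Let $S$ be nonexpansive on a separable Hilbert space, with orbit $\{x_k\}$. Let $z\in F(S)$ and put $x_\infty=z$; this point need not be the limit of the orbit. We call
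$$Q(k,l)=\|x_k-x_l\|^2-\|Sx_k-Sx_l\|^2\ge0\qquad(0\le k,l\le\infty)$$
a *reserve* of *cost* $\|z\|^2$. By (ii) and (iii), if $Q_m$ are reserves of costs $c_m$, and $r_m\ge0$ satisfy $\sum r_mc_m<\infty$, then $\sum r_mQ_m$ is a reserve of cost $\sum r_mc_m$. The phrase "for all large $l$" always includes $l=\infty$.

Let $D$ be the unilateral shift on $\ell^2$ and $b$ the first unit vector. For $0<\rho<1$ set
$$V_\rho y=b+\rho D(y-b).$$

**Lemma 3.2.** (1) *Let $c=\sqrt{1-\rho^2}$. The orbit $\{y_k\}$ of $V_\rho$ converges linearly to $b$, and $\|y_k-b\|\ge c\rho^k$. With $y_\infty=b$, the kernel $c^2\|y_k-y_l\|^2$ is a reserve of cost $1$.*

(2) *There is a reserve $Q_*$ such that, for each $k$, $Q_*(k,l)\ge\omega_k$ for all large $l$.*

(3) *Let $S$ be nonexpansive on a separable Hilbert space, with orbit $\{x_k\}$. Let $z\in F(S)$, $M\in\mathbb N$ and $\varepsilon>0$. There is a reserve $Q$ of cost $\|z\|^2$ such that, for $k\le M$ and all large $l$,*
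$$Q(k,l)\ge\|x_k-z\|^2-\|Sx_k-z\|^2-\varepsilon.$$

*Proof.* A strict contraction has an error bound, so (P2) applies to it.

(1) By induction, $b-y_n=p_n(\rho D)b$, where
$$p_0=1,\qquad p_n(s)=1-\sum_{k<n}a_{nk}(1-sp_k(s)).$$
Thus $p_n(s)=\sum_{m\le n}p_{nm}s^m$ and $p_n(1)=1$. The Cauchy–Schwarz inequality gives
$$1\le\Big(\sum_{m\le n}p_{nm}^2\rho^{2m}\Big)\sum_{m\le n}\rho^{-2m}\le\frac{\|y_n-b\|^2}{c^2\rho^{2n}}.$$
The last assertion holds because $D$ is an isometry.

(2) Let $Q^{(k)}$ be the reserve in (1) for $\rho^2=1-1/(k+2)$. Then
$$\lim_lQ^{(k)}(k,l)=Q^{(k)}(k,\infty)\ge c^4\rho^{2k}\ge\frac1{4e(k+1)^2}.$$
Since $12>4e$, we can take $Q_*=\sum_k12(k+1)^{-2}Q^{(k)}$.

(3) For $0<\eta<1$, the orbit of the contraction $z+(1-\eta)(S-z)$ converges to $z$. Its reserve therefore satisfies $Q(k,l)\to Q(k,\infty)$. As $\eta\to0$, the first $M+1$ terms of this orbit tend to $x_0,\dots,x_M$. It suffices to take $\eta$ small. ∎

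The next proposition produces the motion along one side of the polygon. The values $\sigma_k$ are constant before and after a finite time interval, and push the orbit essentially in one direction. They also remain consistent under small perturbations of the points $\xi_k$.

**Proposition 3.3.** *For every $L>0$ and $q\in(0,1)$ there is an integer $M(L,q)$ with the following property. For all $N\in\mathbb N$ and $\varepsilon>0$ there are real sequences $\{\xi_k\}$, $\{\sigma_k\}$ with $\xi_n=\sum_{k<n}a_{nk}\sigma_k$, and a reserve $Q$ of cost $R^2+3$, such that:*

(B1) *$\xi_k=\sigma_k=0$ for $k<N$, $\sigma_k=1$ for all large $k$, $\xi_k\to1$ linearly, and $|\xi_k|,|\sigma_k|\le R$ for all $k$;*

(B2) *$\varphi_k:=\sigma_k-\xi_k$ satisfies $-\omega_k\le\varphi_k\le\varepsilon$ for all $k$;*

(B3) *if $M(L,q)\le k,l<\infty$, $|e_k|\le Lq^k$ and $|e_l|\le Lq^l$, then*
$$|\sigma_k-\sigma_l|^2\le|(\xi_k+e_k)-(\xi_l+e_l)|^2+Q(k,l);$$

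(B4) *for each $k$, $Q(k,l)\ge\varphi_k-\omega_k$ for all large $l$.*

*Proof.* We divide the proof into five steps.

**Step 1. Parameters.** Choose $\rho<1$ with $\rho^3>q$, and let $c$ and $y_k$ be as in Lemma 3.2(1). Put
$$t(y)=\min\Big\{1,\frac{c\|y-b\|}{2R+4}\Big\},\qquad t_k=t(y_k),\qquad\theta_k=\frac{c^2\rho^k}{2R+4},\qquad r_k=\frac{1-\rho}2\rho^k\theta_k^2.$$
Then $t_k\ge\theta_k$ and $\sum2r_k/\theta_k^2=1$. Since $r_k$ is a constant multiple of $\rho^{3k}$, we can choose $M(L,q)$ so that
$$RLq^k\le r_k\qquad(k\ge M(L,q)).\tag{3.1}$$

Now let $N$ and $\varepsilon$ be given. Since $t_k\to0$ linearly, we may enlarge $N$ so that
$$\omega_N\le\varepsilon,\qquad(R+2)t_k^2\le\min\{\omega_k,\varepsilon/2\}\quad(k\ge N).\tag{3.2}$$
Set $\mu=\min\{\varepsilon/2,\theta_N^2\}$.

**Step 2. A mapping that is flat near given points.** Let $\zeta=(\zeta_k)$ be any real sequence and let $I_k=[\zeta_k-r_k,\zeta_k+r_k]$. For $x,v\in\mathbb R$, $t\in[0,1]$ and $m\geq0$, define
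$$\chi(v,t)=\sup_k\mathbf 1_{I_k}(v)\min\{1,t^2/\theta_k^2\},\qquad\Phi(x,t)=\int_0^x(1-\chi(v,t))\,dv,$$
$$W(v,m)=\max\{v,\min\{v+m,1\}\},$$
$$G(x,t)=(1-t^2)\,W\big(P_{[-R,R]}\Phi(x,t),\,(\mu-t^2)_+\big).$$

The function $\Phi$ is 1-Lipschitz in $x$. Since $\sum2r_k/\theta_k^2=1$, it satisfies $|\Phi(x,t)-\Phi(x,t')|\le|t^2-t'^2|$. The function $W$ is 1-Lipschitz in each variable, and $W(\cdot,m)$ maps $[-R,R]$ into itself. Hence $|G|\le R$ and
$$|G(x,t)-G(x,t')|\le(R+2)|t^2-t'^2|.\tag{3.3}$$
For $t\ge t'$ it follows that
$$|G(x,t)-G(x',t')|\le(1-t^2)|x-x'|+t\,(2R+4)|t-t'|.$$
As $(1-t^2)^2+t^2\le1$, the Cauchy–Schwarz inequality yields
$$|G(x,t(y))-G(x',t(y'))|^2\le|x-x'|^2+c^2\|y-y'\|^2.\tag{3.4}$$
Therefore
$$S_\zeta(x,y)=(G(x,t(y)),V_\rho y)$$
is nonexpansive on $\mathbb R\oplus\ell^2$.

We have $G(x,0)=W(P_{[-R,R]}x,\mu)$. This function fixes exactly the points of $[1,R]$, so $F(S_\zeta)=[1,R]\times\{b\}$. Moreover,
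$$\frac\mu{R+1}\,d(x,[1,R])\le|x-G(x,0)|\le|x-G(x,t(y))|+\|y-b\|,$$
and $(1-\rho)\|y-b\|\le\|y-V_\rho y\|$. Thus $S_\zeta$ has an error bound with a constant independent of $\zeta$.

Write the orbit of $S_\zeta$ as $(\hat\xi_k,y_k)$ and put $\hat\sigma_k=G(\hat\xi_k,t_k)$. By Lemma 2.4, $\hat\xi_k$ converges to some $p=p(\zeta)\in[1,R-1]$, and
$$|\hat\xi_k|\le R-1,\qquad|\hat\xi_k-p|,\ |\hat\sigma_k-p|\le L_1q_1^k,\tag{3.5}$$
where $L_1$ and $q_1<1$ do not depend on $\zeta$.

Replacing $\zeta$ by $\zeta'$ changes $G$ by at most $\sum_k\min\{2|\zeta_k-\zeta_k'|,4r_k\}$, uniformly in $(x,t)$. Hence each $\hat\xi_k$ is continuous in $\zeta$ for the product topology. By (3.5), so is $p(\zeta)$.

**Step 3. Making the values eventually constant.** Choose $\bar\rho\in(q_1,1)$. Let $\bar c=\sqrt{1-\bar\rho^2}$, let $\{\bar y_k\}$ be the orbit of $V_{\bar\rho}$, and put $u_k=\|\bar y_k-b\|$. Then $u_k\to0$ and $u_k\ge\bar c\bar\rho^k$. Only finitely many $k$ satisfy $L_1q_1^k>\bar cu_k/2$. Choose $u_*>0$ with $u_k\ge2u_*$ for all of them.

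Put $\Lambda=L_1/u_*$ and, for $\tau>0$,
$$h(u)=\bar c(u-\tau)_++\Lambda(u-u_*)_+,\qquad N_\tau=\min\{k:u_k<2\tau\}.$$
Then $N_\tau\to\infty$ as $\tau\to0$, and $h(u_k)\ge L_1q_1^k$ for $k<N_\tau$.

Let $\Pi(v,r)$ be the point of $[p-r,p+r]$ nearest to $v$. It satisfies
$$|\Pi(v,r)-\Pi(v',r')|\le\max\{|v-v'|,|r-r'|\}.\tag{3.6}$$
Define recursively
$$\xi_n=\sum_{k<n}a_{nk}\sigma_k,\qquad G_n=G(\xi_n,t_n),\qquad\sigma_n=\Pi(G_n,h(u_n)).$$
By (3.5) and induction,
$$\xi_k=\hat\xi_k,\qquad\sigma_k=G_k=\hat\sigma_k\qquad(k<N_\tau).\tag{3.7}$$
Also, $\sigma_k=p$ as soon as $u_k\le\min\{\tau,u_*\}$.

To control the later terms, we realize them as part of another orbit. Let $B=2(\bar c+\Lambda)/\bar c$, and define on $\mathbb R\oplus\ell^2\oplus\ell^2$
$$\bar S(x,y,w)=\Big(\Pi\big(G(x,t(y)),h(\|w/B-b\|)\big),\ V_\rho y,\ BV_{\bar\rho}(w/B)\Big).$$
Its orbit is $(\xi_k,y_k,B\bar y_k)$. The function $w\mapsto h(\|w/B-b\|)$ is $(\bar c/2)$-Lipschitz and vanishes at $Bb$. By (3.4) and (3.6), $\bar S$ is nonexpansive. For $\bar z=(p,b,Bb)$ we also have
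$$\|\bar S(x,y,w)-\bar z\|^2\le\rho^2\|y-b\|^2+(\bar\rho^2+\bar c^2/4)\|w-Bb\|^2.$$
So $\bar S$ shrinks the distance to $\bar z$ by a fixed factor less than $1$. Thus $F(\bar S)=\{\bar z\}$, and $\bar S$ has an error bound with a constant independent of $\zeta$ and $\tau$.

Since $\|\bar z\|\le R+1+B$, Lemma 2.4(2) and (3.4) give
$$|\xi_k-p|,\ |G_k-p|\le L_2q_2^k,\tag{3.8}$$
where $L_2$ and $q_2<1$ are independent of $\zeta$ and $\tau$. As $\sigma_k$ lies between $p$ and $G_k$, the same bound holds for $|\sigma_k-p|$ and $|\sigma_k-G_k|$, and $|\sigma_k|\le R$.

We now fix $\tau$, independently of $\zeta$, so small that $N_\tau>N$ and
$$u_k\le u_*/2,\qquad2L_2q_2^k\le\omega_k,\qquad4RL_2q_2^k\le\bar c^2u_*^2/4\qquad(k\ge N_\tau).\tag{3.9}$$
We claim that, for all finite $k,l$,
$$|\sigma_k-\sigma_l|^2\le|G_k-G_l|^2+\bar c^2\|\bar y_k-\bar y_l\|^2.\tag{3.10}$$
If $k,l<N_\tau$, this follows from (3.7). If $u_k,u_l\le u_*$, it follows from (3.6). In the remaining case we may assume that $l\ge N_\tau$ and $u_k>u_*$. Then $k<N_\tau$, so $\sigma_k=G_k$, and $\|\bar y_k-\bar y_l\|\ge u_*/2$. Hence
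$$|\sigma_k-\sigma_l|^2-|G_k-G_l|^2\le4R|\sigma_l-G_l|\le\bar c^2u_*^2/4,$$
which proves (3.10).

**Step 4. Placing the flat pieces on the orbit.** Each $\xi_k$ depends continuously on $\zeta$, because $G$ and $p$ do. By (3.8), $\zeta\mapsto(\xi_k)$ maps the compact convex set $[-R-L_2,R+L_2]^{\mathbb N}$ into itself. By Lemma 2.2, we can fix $\zeta$ with $\zeta_k=\xi_k$ for all $k$.

Since $t_k\ge\theta_k$, we have $\chi(\cdot,t_k)=1$ on $I_k$. Therefore $G(\xi_k+e,t_k)=G_k$ whenever $|e|\le r_k$. Together with (3.4) and (3.10), this gives
$$|\sigma_k-\sigma_l|^2\le|(\xi_k+e_k)-(\xi_l+e_l)|^2+c^2\|y_k-y_l\|^2+\bar c^2\|\bar y_k-\bar y_l\|^2\tag{3.11}$$
for $|e_k|\le r_k$ and $|e_l|\le r_l$.

**Step 5. Verification.** For $k\le N$ we have $t_k^2\ge\mu$, so $G(0,t_k)=0$. By induction and (3.7), $\xi_k=\sigma_k=0$ for these $k$.

For $N<k<N_\tau$ we have $|\xi_k|\le R-1$, so $0\le G(\xi_k,0)-\xi_k\le\mu$. By (3.2) and (3.3), $-\omega_k\le\varphi_k\le\varepsilon$.

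For $k\ge N_\tau$, (3.8) and (3.9) give $|\varphi_k|\le\omega_k\le\varepsilon$ and $|\xi_k|\le R$. This proves (B1) and (B2), with the limit $p$ in place of $1$.

Next, apply Lemma 3.2(3) to $S_\zeta$ and its fixed point $(R,b)$, with $M=N_\tau$ and error $\omega_{N_\tau}$. We obtain a reserve $Q'$ of cost $R^2+1$. If $k<N_\tau$ and $\varphi_k\ge0$, then for all large $l$
$$Q'(k,l)\ge(R-\xi_k)^2-(R-\sigma_k)^2-\omega_k=\varphi_k(2R-\xi_k-\sigma_k)-\omega_k\ge\varphi_k-\omega_k.$$
For all other $k$ we have $\varphi_k-\omega_k\le0$. Hence (B4) holds for
$$Q(k,l)=Q'(k,l)+c^2\|y_k-y_l\|^2+\bar c^2\|\bar y_k-\bar y_l\|^2,$$
which is a reserve of cost $R^2+3$.

Finally, divide both sequences by $p\in[1,R]$ and keep $Q$. This gives (B1) and preserves (B2) and (B4). Property (B3) follows from (3.1) and (3.11). ∎

*Proof of Theorem 3.1.* We first fix the polygon. Its vertices lie on a Gaussian curve; such curves serve a similar purpose in [3, 7]. In $L^2(\mathbb R)$ let
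$$g(\nu)(s)=(2/\pi)^{1/4}e^{-(s-\nu)^2},\qquad\text{so that}\qquad\langle g(\nu),g(\nu')\rangle=e^{-(\nu-\nu')^2/2}.$$
For $j\geq0$ put
$$\nu_j=\sum_{i=1}^j\frac1i,\qquad z_j=g(\nu_j)-g(0),\qquad d_j=z_{j+1}-z_j,\qquad\delta_j=\|d_j\|,$$
and let $z_\infty=-g(0)$. Then $z_0=0$, $\|z_j\|\le2$, the $\delta_j$ decrease, and $0<\delta_j\le1/(j+1)$. The unit vectors $g(\nu_j)$ tend weakly to $0$, so $\{z_j\}$ has no strongly convergent subsequence.

For $i<j\le\infty$, with the convention $g(\nu_\infty)=0$, we have
$$\langle d_i,z_j-z_i\rangle=\langle g(\nu_{i+1})-g(\nu_i),g(\nu_j)\rangle+1-\langle g(\nu_{i+1}),g(\nu_i)\rangle\ge0.\tag{3.12}$$

Next we choose integers $M_0<N_0<M_1<N_1<\cdots$ and $n_0<n_1<\cdots$, together with objects $\xi^j,\sigma^j,\varphi^j,Q_j$ given by Proposition 3.3. Suppose that this has been done for all indices less than $j$. Put
$$e^j_k=\sum_{i<j}(\xi^i_k-1)d_i.$$
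By (B1), $\|e^j_k\|\le\delta_jLq^k$ for some $L>0$ and $q\in(0,1)$ depending on $j$. Choose $M_j\ge M(L,q)$ so large that
$$\sigma^i_k=1\ \ (i<j),\qquad\|e^j_k\|\le\omega_k\qquad\text{for all }k\ge M_j.$$
Choose $n_j$ with $\sum_{k<M_j}|\gamma_{n_jk}|\le2^{-j}$. Then choose $N_j$ so large that $\sum_{k\ge N_j}|\gamma_{n_jk}|\le2^{-j}$ and
$$Q_*(k,l)\ge\omega_k,\qquad Q_i(k,l)\ge\varphi_k^i-\omega_k\qquad(i<j,\ k<M_j,\ N_j\le l\le\infty).\tag{3.13}$$
This is possible by Lemma 3.2(2) and (B4). Now apply Proposition 3.3 with these $L,q$, with $N=N_j$, and with $\varepsilon=\omega_{M_j}$.

Define
$$x_k=\sum_j\xi_k^jd_j,\qquad s_k=\sum_j\sigma^j_kd_j,\qquad x_\infty=s_\infty=z_\infty.$$
The sums are finite, and $x_n=\sum_{k<n}a_{nk}s_k$. We have $x_k=s_k=0$ for $k<N_0$, and
$$s_k=z_j+\sigma_k^jd_j,\qquad x_k=z_j+\xi^j_kd_j+e_k^j\qquad(M_j\le k<N_{j+1}).\tag{3.14}$$
Since $\sum\delta_j^2<\infty$ and the $Q_j$ all have the same cost,
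$$\widetilde Q=4R\sum_j\delta_j^2Q_j+(20R+42)Q_*$$
is a reserve. We show that
$$\Delta(k,l):=\|x_k-x_l\|^2-\|s_k-s_l\|^2\ge-\widetilde Q(k,l)\qquad(k<l\le\infty).\tag{3.15}$$
Put $M_{-1}=0$, and let $i\ge-1$ be such that $M_i\le k<M_{i+1}$.

**Case 1.** $l<N_{i+1}$. If $i=-1$, then $\Delta(k,l)=0$. Otherwise (3.14) holds for both $k$ and $l$, with $j=i$. Project $x_k-x_l$ onto the line through $d_i$, and use (B3) with $e_k=\langle e^i_k,d_i\rangle/\delta_i^2$ and $e_l=\langle e^i_l,d_i\rangle/\delta_i^2$. This gives $\Delta(k,l)\ge-\delta_i^2Q_i(k,l)$.

**Case 2.** $N_{i+1}\le l\le\infty$. Put $f_n=s_n-x_n$ and $m_n=s_n+x_n$. Then
$$\Delta(k,l)=\langle f_k-f_l,m_l-m_k\rangle,\qquad\|m_l-m_k\|\le4R+10.$$
If $l$ is finite, then $M_j\le l<M_{j+1}$ for some $j>i$, and $f_l=\varphi^j_ld_j-e^j_l$. Since $k<M_j$, (B2) gives $\|f_l\|\le2\omega_k$. If $l=\infty$, then $f_l=0$, and we put $j=\infty$.

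If $i=-1$, then $f_k=0$, and (3.15) follows from (3.13).

Let $i\ge0$, and put $\psi=(\varphi^i_k)_+\le1$. By (B2), $\|f_k-\psi d_i\|\le2\omega_k$. By (3.14) and the monotonicity of the $\delta_j$,
$$\|m_l-m_k-2(z_j-z_i)\|\le4R\delta_i+2\omega_k.$$
Hence (3.12) gives $\langle d_i,m_l-m_k\rangle\ge-4R\delta_i^2-2\omega_k$. It follows that
$$\Delta(k,l)\ge\psi\langle d_i,m_l-m_k\rangle-4(4R+10)\omega_k\ge-4R\delta_i^2\psi-(16R+42)\omega_k.$$
By (3.13), $\psi\le Q_i(k,l)+\omega_k$ and $\omega_k\le Q_*(k,l)$. This proves (3.15).

Let $\widetilde Q$ come from a mapping $\widetilde S$ on a space $\widetilde E$, with orbit $\{\tilde x_k\}$ and fixed point $\tilde x_\infty$. By (3.15), the assignment
$$(x_k,\tilde x_k)\longmapsto(s_k,\widetilde S\tilde x_k)\qquad(0\le k\le\infty)$$
is well defined and nonexpansive. By Lemma 2.1 it extends to a nonexpansive mapping $S$ of $L^2(\mathbb R)\oplus\widetilde E$; the use of such an extension goes back to [8]. This mapping fixes $(z_\infty,\tilde x_\infty)$, and by induction its orbit is $\{(x_k,\tilde x_k)\}$.

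For $M_j\le k<M_{j+1}$ we have $\|x_k-z_j\|\le R\delta_j+\omega_k$. Hence the orbit has no strongly convergent subsequence.

For $M_j\le k<N_j$ we have $\|x_k-z_j\|\le\omega_{M_j}$. Since $\{x_k\}$ is bounded and the matrix is regular, the choice of $n_j$ and $N_j$ gives
$$\Big\|\sum_k\gamma_{n_jk}x_k-z_j\Big\|\to0.$$
Hence the means do not converge strongly. By (i), the example can be placed in $H$. ∎

**Remark 3.4.** Property (P2) concerns all points at which $S$ is evaluated, and all nonexpansive mappings with an error bound. Theorem 3.1 makes no assertion about algorithms that claim a linear rate only for selected outputs, only for one known $\kappa$, or only for gradient mappings.

We now let the coefficients depend on the data. From here on, $H$ is any real Hilbert space unless stated otherwise.

**Algorithm 3.5.** Let $T:H\to H$ be nonexpansive, let $U=\frac12(I+T)$, and let $n_i=i(i+1)/2$ for $i\geq0$. Given $x_0\in H$, set
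$$x_{n+1}=(1-\alpha_n)Ux_n.\tag{3.16}$$
Here $\alpha_n=0$ unless $n$ is one of the $n_i$, and
$$\alpha_{n_i}=\frac{\ell_i}{1+\ell_0+\dots+\ell_i},\qquad\ell_i=\min\{1,(i+1)\|x_{n_i}-Ux_{n_i}\|\}.$$

**Theorem 3.6.** *If $F(T)\ne\emptyset$, the sequence* (3.16) *converges strongly to some $x^*\in F(T)$. If $\sum\ell_i=\infty$, then $x^*$ is the fixed point of minimum norm. If $T$ has an error bound with constant $\kappa$, then*
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\sqrt{1-\kappa^2/4}.$$

*Proof.* Put $z=P_{F(T)}0$, $w_i=x_{n_i}$, $\beta_i=\alpha_{n_i}$ and $\eta_i=\|w_i-Uw_i\|$. Since
$$\|x_{n+1}-z\|\le(1-\alpha_n)\|x_n-z\|+\alpha_n\|z\|,$$
there is a common bound $B$ for $\|x_n-z\|$ and $\|Ux_n\|$. The mapping $U$ is firmly nonexpansive, so
$$\|Ux-v\|^2\le\|x-v\|^2-\|x-Ux\|^2\qquad(v\in F(T)).\tag{3.17}$$
Residuals do not increase under iteration of $U$, and $w_{i+1}=U^ix_{n_i+1}$. Thus (3.17) gives $(i+1)\eta_{i+1}^2\le B^2$, and $\eta_i\to0$. Comparing $x_n$ with $U^{n-n_i}w_i$, we also obtain
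$$\|x_n-w_i\|\le B\beta_i+(i+1)\eta_i\le(B+1)(i+1)\eta_i\qquad(n_i\le n\le n_{i+1}).\tag{3.18}$$

**Case 1.** $\sum\ell_i<\infty$. Then $\sum(i+1)\eta_i<\infty$, and $\{x_n\}$ is a Cauchy sequence by (3.18). Its limit is fixed because $\eta_i\to0$.

**Case 2.** $\sum\ell_i=\infty$. Then $\beta_i\to0$. Moreover $\prod_{j\le i}(1-\beta_j)=(1+\sum_{j\le i}\ell_j)^{-1}\to0$, so $\sum\beta_i=\infty$. We have
$$\|w_{i+1}-z\|^2\le\|x_{n_i+1}-z\|^2\le(1-\beta_i)\|w_i-z\|^2+2\beta_i\langle-z,x_{n_i+1}-z\rangle.$$
Here $x_{n_i+1}-w_i\to0$, and the weak cluster points of $\{w_i\}$ lie in $F(T)$ by the demiclosedness principle [1]. Hence the upper limit of the inner product is at most $0$, and Lemma 2.3 gives $w_i\to z$. Since $\|x_n-z\|\le\|w_i-z\|+\beta_i\|z\|$ for $n_i\le n\le n_{i+1}$, we get $x_n\to z$.

Finally, assume the error bound. Put $q=\sqrt{1-\kappa^2/4}$ and $d(x)=d(x,F(T))$. By (3.17), $d(Ux)\le q\,d(x)$ and $\eta_i\le d(w_i)$. Therefore
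$$d(w_{i+1})\le q^i\big(d(w_i)+B\beta_i\big)\le q^i\big(1+B(i+1)\big)d(w_i).$$
It follows that $d(w_i)\le q^{n_i}e^{O(i\log i)}$. Summing (3.18) over the remaining blocks gives the asserted rate. ∎

**Remark 3.7.** Algorithm 3.5 evaluates $T$ once per step and does not use $\kappa$. For $x_0=0$ it has the form (1.2), except that its coefficients depend on the observed residuals.

We return to the problem of the introduction. Suppose that $\Omega=F(S)\cap VI(C,A)\ne\emptyset$, fix $\lambda\in(0,2\alpha)$, and put
$$T=SP_C(I-\lambda A)P_C.$$
Then $T$ is nonexpansive on $H$, and $F(T)=\Omega$. Indeed, $\Omega\subset F(T)$ is clear. If $x=Tx$ and $z\in\Omega$, then $x\in C$ and $\|x-z\|\le\|P_C(x-\lambda Ax)-z\|$. Since $P_C(I-\lambda A)$ is averaged [1], it must fix $x$, and then so does $S$.

**Corollary 3.8.** *Let $H$ be infinite-dimensional. No scheme satisfies both* (P1) *and* (P2).

*In particular, consider an algorithm built from $S$, $A$ and $P_C$ by linear combinations with prescribed coefficients. The sequence of points at which it evaluates $S$ cannot both converge strongly whenever $\Omega\ne\emptyset$ and converge linearly to a point of $\Omega$ whenever, in addition, $T$ has an error bound.*

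*Proof.* Since (P1) implies (P0), the first assertion follows from Theorem 3.1. For the second, take $C=H$ and $A=0$, so that $T=S$, and use Remark 1.2. ∎

**Corollary 3.9.** *Let $\Omega\neq\emptyset$. Algorithm 3.5, applied to $T=SP_C(I-\lambda A)P_C$, converges strongly to a point of $F(S)\cap VI(C,A)$. The convergence is linear whenever $T$ has an error bound.*
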